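# Iteration complexity of cut-based decomposition in risk-averse two-stage stochastic models

Claude

*Autonomous unpublished manuscript*

## Abstract

The on-demand accuracy approach to two-stage stochastic programming stores the cuts of the individual scenarios, and solves second-stage problems only in certain *substantial* iterations. We ask how few substantial iterations can suffice. We assume finitely many scenarios, a bounded feasible domain, and relatively complete recourse. Each recourse function takes values in $[0,1]$, depends on the first-stage decision through a vector in the $m$-dimensional unit ball, and has cuts of slope at most $\Lambda\ge1$. Let
$$\Gamma=\min\left\{\frac m\epsilon,\ \frac{\Lambda\sqrt m}{\epsilon},\ \frac{\Lambda^2}{\epsilon^2}\right\}.$$

We present a deterministic method that solves problems with convex risk constraints to accuracy $\epsilon$ in $\Gamma$ substantial iterations, up to logarithmic factors. The bound does not involve the first-stage dimension, and is logarithmic in the number of scenarios. Work on the master problems is not counted.

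We also prove that, up to logarithmic factors, $\Gamma$ iterations are necessary for every randomized method that learns the recourse functions from cuts computed at a common feasible point. The hard problems have a single stochastic ordering constraint, or a CVaR constraint with small tail probability. If $m$ exceeds a constant multiple of $\ln(1/\epsilon)$, the lower bound holds even when each scenario is solved at a point of its own.

**Keywords.** stochastic programming, risk-averse models, multicut methods, on-demand accuracy, oracle complexity.

## 1 Introduction

In this paper we study how many times the second-stage problems must be solved in a decomposition scheme for a risk-averse two-stage problem.

Oliveira and Sagastizábal [15] keep the master problem aggregate, and store the cuts of the individual scenarios in a separate component. Fábián [8] extended this scheme to conditional value-at-risk (CVaR) and stochastic ordering constraints, and argued that it recovers practically all the information of a disaggregate model. Borrowing a term from [8], we call an iteration *substantial* if the second-stage problems are solved in it.

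It remains to be seen what the stored information is worth. The convergence estimates in [8] and [15] are those of level methods, and they hold equally when nothing is stored. We answer this question in the worst case, under the assumptions stated in the abstract and detailed in Section 2.

- With stored cuts, $\Gamma$ substantial iterations suffice up to logarithmic factors, for any finite collection of convex risk constraints. Each iteration solves every scenario once, at the same feasible point. Every scenario needs only $m$ stored cuts, again up to logarithmic factors.
- For stochastic ordering constraints, and for CVaR constraints with small tail probability, no method using such iterations can do better by more than logarithmic factors.
- A method that sees only the cuts of the expected recourse function and of the ordering constraint function may need a number of iterations linear in the first-stage dimension $n$. This happens already for $m=1$ and fixed accuracy, on problems where our bound is $O(\ln n)$.

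The first two statements are the main results, and the third adapts a classical argument. The upper bound is of interest when $\Gamma$ is small compared with $n$.

Section 2 describes the models. Section 3 reviews earlier iteration bounds and presents the upper bound, and Section 4 presents the lower bounds. The method and its convergence proof are in Appendix A. The hard problems are constructed in Appendix B.

## 2 Risk-averse two-stage models

### 2.1 Recourse functions and cuts

The first-stage decision $x$ belongs to a compact convex set $X\subset\mathbb R^n$. There are $S$ scenarios, with positive probabilities $p_1,\dots,p_S$. The recourse cost in scenario $s$ is $q_s(\chi_s(x))$. Here $\chi_s:\mathbb R^n\to\mathbb R^m$ is a known affine map, called the *tender*, and $q_s$ is convex and finite on $\chi_s(X)$. The $S$ costs form a random variable $Q(x)$.

For linear recourse with constraints $T_sx+W_sy=h_s$, we can take any $m\ge\max_s\operatorname{rank}T_s$. In single-stage models with linear loss we have $m=1$.

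Norms are Euclidean. After shifting and scaling, we assume
$$\|\chi_s(x)\|\le1\quad\text{and}\quad 0\le q_s(\chi_s(x))\le1\qquad(x\in X,\ s=1,\dots,S).\tag{1}$$
*Solving scenario $s$ at $x\in X$ with tolerance $\delta\ge0$* means obtaining an affine function $\ell:\mathbb R^m\to\mathbb R$, called a cut, such that
$$\ell\le q_s\ \text{ on }\chi_s(X),\qquad \ell(\chi_s(x))\ge q_s(\chi_s(x))-\delta,\qquad\|\nabla\ell\|\le\Lambda.\tag{2}$$
The constant $\Lambda\ge1$ is known. In the linear case, a cut is given by a near-optimal dual solution of the recourse problem.

### 2.2 Risk constraints

We identify random variables with vectors in $\mathbb R^S$. A *convex risk function* is a convex, componentwise nondecreasing function $\mathcal G:\mathbb R^S\to\mathbb R$ such that $\mathcal G(Y+a)=\mathcal G(Y)+a$ for constants $a$. Given such functions, we consider the problem
$$\min\ c^Tx+\mathrm E(Q(x))\quad\text{such that}\quad x\in X,\quad\mathcal G_i(Q(x))\le0\quad(i=1,\dots,I).\tag{3}$$

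Two instances are treated in [8]. The first is the CVaR-constrained model of Ahmed [1], where $\mathcal G=\mathrm{CVaR}_\beta-\rho$ with a constant $\rho$. For a probability vector $\pi$ and $0<\beta\le1$, we use the representation
$$\mathrm{CVaR}^\pi_\beta(Y)=\max\Big\{\sum_s\xi_sY_s\ \Big|\ \sum_s\xi_s=1,\ 0\le\xi_s\le\pi_s/\beta\Big\}.\tag{4}$$
The superscript is omitted if $\pi=p$.

The second is the model of Dentcheva and Martinez [6], which requires $Q(x)\preceq_{IC}\widehat Q$ in the increasing convex order, for a benchmark $\widehat Q$. In [8] this is written as $\mathcal H(Q(x))\le0$, with the convex risk function
$$\mathcal H(Y)=\min\{a\in\mathbb R\mid Y\preceq_{IC}\widehat Q+a\}.\tag{5}$$
If the benchmark is constant, then $\mathcal H(Y)=\max_sY_s-\widehat Q$.

### 2.3 The level problem

We separate the known part of the model from the recourse functions. Let $\mathcal C\subset X\times[0,1]^S$ be a known compact convex set. Its elements are pairs $(x,\vartheta)$, where $\vartheta_s$ is the cost allowed in scenario $s$. We call $\mathcal C$ *attainable* if it contains a pair with $Q(x)\le\vartheta$ componentwise.

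For problem (3) and a level $\tau$, we take
$$\mathcal C_\tau=\{(x,\vartheta)\in X\times[0,1]^S\mid c^Tx+\mathrm E(\vartheta)\le\tau,\ \ \mathcal G_i(\vartheta)\le0\ (i=1,\dots,I)\}.\tag{6}$$
By monotonicity, $\mathcal C_\tau$ is attainable exactly when (3) has a feasible point of cost at most $\tau$.

## 3 Decomposition with stored cuts

### 3.1 Iteration bounds for aggregate and disaggregate models: an overview

Aggregate cuts make (3) a black-box convex problem in $n$ variables. The order of $n\ln(1/\epsilon)$ iterations is then sufficient, and in general necessary; see Nemirovski and Yudin [13]. The level methods of Lemaréchal, Nemirovskii and Nesterov [11] have estimates of order $\epsilon^{-2}$, up to a logarithm. These involve the diameter of $X$ and a Lipschitz constant in a Euclidean norm on $\mathbb R^n$. Assumptions (1) and (2) do not bound their product independently of $n$.

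For the multicut method, Birge and Louveaux [3] give a bound that is linear in $S$ and exponential in the number of recourse rows. The closest modern result is that of Dong, Jiang, Lee, Padmanabhan and Ye [7], refined by Ghadiri et al. [9]. They minimize a sum of $S$ convex functions of $m$ variables each with about $Sm$ subgradient calls, at high accuracy. The calls are made one after another, so the resulting bound on iterations grows linearly with $S$.

Bounds with little or no dependence on $S$ are known under other kinds of access. Ben-Tal, Hazan, Koren and Mannor [2] solve robust problems with $O(\epsilon^{-2})$ master problems. Each of their constraints runs an online learning method that projects onto its uncertainty set, or optimizes over it in a randomly perturbed direction. Zhang, Ahmed and Lan [19] obtain the order $1/\epsilon$ for distributionally robust two-stage problems, using projections onto the dual feasible sets and a proximal setup on $X$. Sherman [16] obtains the order $1/\epsilon$ for explicitly given linear constraints over a box. We use only the cuts (2), computed at the current solution of the master problem.

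### 3.2 Balancing the scenarios

A bound on the total number of cuts allows the model of some scenario to be wrong in every iteration. A risk function may put all its weight on that scenario. We therefore bound the accumulated model error of all the scenarios simultaneously.

Each scenario receives a potential that grows when a violated cut is added. The master problem minimizes a weighted sum of these potentials, and the weight of a scenario is raised whenever its model proves wrong. The total weight turns out never to exceed twice its initial value. The method is Algorithm 6 in Appendix A.

**Theorem 1** *Assume (1) and (2). Let $0<\epsilon\le1/2$ and $0<\beta\le1$, and let $\pi$ be a positive probability vector. Put*
$$M=(m+1)\ln\frac{16\Lambda}\epsilon,\qquad K=\left\lceil36\ln\frac2\beta\cdot\min\left\{\frac{2M}\epsilon,\ \frac{\Lambda\sqrt M}\epsilon,\ \frac{4\Lambda^2}{\epsilon^2}\right\}\right\rceil.\tag{7}$$
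*Algorithm 6 performs at most $K$ substantial iterations. Each solves every scenario once, at a common point of $X$, with tolerance $\epsilon/4$. The algorithm either correctly declares $\mathcal C$ unattainable, or returns $(\bar x,\bar\vartheta)\in\mathcal C$ with*
$$\mathrm{CVaR}^\pi_\beta\big(Q(\bar x)-\bar\vartheta\big)\le\epsilon.\tag{8}$$
*It stores at most $1+36M\ln(2/\pi_s)$ cuts for scenario $s$.*

With $\pi$ uniform and $\beta=1/S$, inequality (8) says that $Q(\bar x)\le\bar\vartheta+\epsilon$ in every scenario.

### 3.3 Application to risk-constrained problems

Let $\Delta=1+\max_Xc^Tx-\min_Xc^Tx$.

**Corollary 2** *Assume (1) and (2), let $0<\epsilon\le1/2$, and let (3) have an optimal solution, of value $\Phi$. A point $\bar x\in X$ with*
$$c^T\bar x+\mathrm E(Q(\bar x))\le\Phi+2\epsilon,\qquad\mathcal G_i(Q(\bar x))\le\epsilon\quad(i=1,\dots,I)$$
*can be found in*
$$O\big(\Gamma\,\ln(2S)\,\ln(\Lambda/\epsilon)\,\ln(\Delta/\epsilon)\big)$$
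*substantial iterations. If all the constraints are CVaR constraints with tail probabilities at least $\beta$, then $\ln(2S)$ can be replaced by $\ln(2/\beta)$.*

*Proof.* Apply Theorem 1 to $\mathcal C_\tau$, with $\pi$ uniform and $\beta=1/S$. A declaration of unattainability proves $\tau<\Phi$. A returned point satisfies $Q(\bar x)\le\bar\vartheta+\epsilon$, so it has cost at most $\tau+\epsilon$ and satisfies $\mathcal G_i(Q(\bar x))\le\epsilon$.

We bisect on $\tau$, starting with the interval $[\min_Xc^Tx,\ \min_Xc^Tx+\Delta]$. Its upper end is attainable. Throughout, the lower end is at most $\Phi$, and the upper end is a level at which a point was returned. After $1+\lceil\log_2(\Delta/\epsilon)\rceil$ runs, the ends differ by at most $\epsilon$. The point belonging to the upper end is then as required.

For CVaR constraints take $\pi=p$. The expectation, and every CVaR with tail probability at least $\beta$, is subadditive and bounded above by $\mathrm{CVaR}_\beta$. Hence (8) gives the same conclusions. □

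### 3.4 Efficiency considerations

The master problem of Algorithm 6 is convex. Besides $(x,\vartheta)\in\mathcal C$, it has second-order cone constraints, and its objective consists of quadratic and log-determinant terms. Approximate solutions suffice, as shown in Remark 8.

This problem involves stored cuts only. In an on-demand accuracy scheme, all the work spent on it is therefore non-substantial. It does contain a matrix variable of order $m+1$ for each scenario, and we make no claim about running times.

The parameter $\Lambda$ enters the first term of (7) only through a logarithm. Thus $m/\epsilon$ iterations suffice, up to logarithmic factors, even for badly conditioned recourse functions.

## 4 Limits of cut-based decomposition

### 4.1 Disaggregate cuts

A *cut-based method* knows $X$, the tenders, the probabilities and the risk constraints. It learns about the functions $q_s$ only through cuts. In each iteration it selects a point of $X$ and obtains an exact cut ($\delta=0$) from every scenario at that point. A method *with separate points* may select a different point of $X$ for each scenario. At the end, the method outputs some $\widehat x\in X$.

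Randomization, unlimited storage and unlimited computation are allowed. As usual in lower bounds, a problem includes a fixed rule for choosing among several exact cuts.

**Theorem 3** *There are absolute constants $c_0,C_0>0$ such that the following holds for $0<\epsilon\le c_0$ and $\Lambda\ge1$. Consider either*

*(a) $m\ge C_0\ln(1/\epsilon)$, $\beta\le c_0\min\{\epsilon,1/m\}$, and a method with separate points that makes at most $c_0\Gamma$ iterations; or*

*(b) $m\ge1$, $\beta\le\epsilon^3/2$, and a method with a common point that makes at most $c_0/\epsilon$ iterations.*

*Then there is a two-stage linear problem satisfying (1) and (2), with at most $(m/\epsilon)^{C_0}$ equally probable scenarios, such that $Q(x^\star)=0$ for some $x^\star\in X$, while*
$$\mathrm{CVaR}_\beta(Q(\widehat x))>\epsilon$$
*holds with probability at least $3/4$.*

The output thus violates the feasible constraint $\mathrm{CVaR}_\beta(Q(x))\le0$ by more than $\epsilon$. It does the same to the constraint $\mathcal H(Q(x))\le0$ with benchmark $0$.

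If $m<C_0\ln(1/\epsilon)$, then $\Gamma\le C_0\ln(1/\epsilon)/\epsilon$. So the two parts together match Corollary 2 up to logarithmic factors, for all $m$ and $\Lambda$. Part (a) also shows that, in its range, using a common point costs at most logarithmic factors.

The lower bounds of Nemirovski [12] and of Woodworth and Srebro [18] hide directions in a space whose dimension exceeds the number of iterations. They do not give bounds larger than $m$, which Theorem 3 does.

### 4.2 Aggregate cuts

Without stored cuts, the aggregate model of the ordering-constrained problem in [8] receives one supporting linear function of $\mathrm E(Q(x))$ and one of $\mathcal H(Q(x))$ per iteration. The following adapts the lower bound for the cube from [13] and [4].

**Proposition 4** *Let $n\ge12$. Consider a randomized method that receives only these two functions, and makes at most $n/4-1$ iterations. There is a feasible problem with $m=\Lambda=1$ and $S=2n$ on which $\mathcal H(Q(\widehat x))\ge1/6$ holds with probability at least $3/4$.*

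On these problems, Corollary 2 with $\epsilon=1/7$ gives $O(\ln n)$ substantial iterations. The proposition concerns these two aggregate cuts, and not arbitrary weighted sums of scenario cuts.

## 5 Conclusion and discussion

Under assumptions (1) and (2), the worst-case number of substantial iterations for problems with convex risk constraints is $\Gamma$, up to logarithmic factors. The worst case is taken over all first-stage dimensions. Stored cuts thus replace the dimension of the first stage by the dimension of a single tender, at the price of a polynomial dependence on $1/\epsilon$. Theorem 3 shows that this price cannot be avoided.

The lower bounds treat the recourse problems as black boxes, and they use small tail probabilities. The upper bound covers the expectation and CVaR with fixed $\beta$ as well, but we do not claim that it is optimal there. Nor have we determined the exact logarithmic factors.

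# Appendix

## A A balanced multicut method

The potential of a scenario combines a quadratic term with the volume of an inscribed ellipsoid. The latter is the potential of Tarasov, Khachiyan and Erlikh [17]. Raising the weights of violated constraints goes back to Clarkson [5], and weighted quadratic terms appear in [16]. The new step is Proposition 7, where the growth of the potentials pays for the growth of the weights.

### A.1 Two ellipsoids

For $z\in\mathbb R^{m+1}$ and a symmetric positive definite matrix $B$, let $E(z,B)=\{z+Bu\mid\|u\|\le1\}$. The following lemma is a form of Khachiyan's argument [10] that keeps track of the center.

**Lemma 5** *The convex hull of $E(z,B)$ and $E(z',B')$ contains an ellipsoid $E(\frac{z+z'}2,B'')$ with $(\det B'')^2\ge\det B\det B'$. If $z\notin E(z',B')$, it contains one with*
$$(\det B'')^2\ge\tfrac98\det B\det B'.$$

*Proof.* The statement is affinely invariant, so let $B=I$, $z=-d$ and $z'=d$. Let $b$ be the smallest eigenvalue of $B'$. The hull contains $E(0,\frac{I+B'}2)$, and
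$$\Big(\det\frac{I+B'}2\Big)^2\ge\frac{(1+b)^2}{4b}\det B'.$$
This proves the first claim, and the second one if $b\le1/2$.

Suppose $b>1/2$ and $z\notin E(z',B')$. Then $\|B'^{-1}d\|>1/2$, so $d^TB'^{-1}d\ge b\|B'^{-1}d\|^2>1/8$. The support function $h$ of the hull satisfies
$$h(u)+d^Tu\ge\|u\|,\qquad h(u)-d^Tu\ge\|B'u\|.$$
Adding these gives $h\ge0$. Multiplying them gives $h(u)^2\ge u^T(B'+dd^T)u$. We can therefore take $B''=(B'+dd^T)^{1/2}$, for which $(\det B'')^2=(1+d^TB'^{-1}d)\det B'$. □

### A.2 The method

For each scenario we keep a polyhedron $P_s\subset\mathbb R^{m+1}$ and a weight $\lambda_s>0$. Write $z_s=(\chi_s(x),\vartheta_s)$, and define
$$\psi(z,B)=\frac14\|z\|^2+\frac1{2M}\ln\frac{2^{m+1}}{\det B}.$$
The master problem has the variables $x,\vartheta,B_1,\dots,B_S$:
$$\min\ \sum_s\lambda_s\psi(z_s,B_s)\quad\text{such that}\quad(x,\vartheta)\in\mathcal C,\quad E(z_s,B_s)\subset P_s\quad(s=1,\dots,S).\tag{9}$$
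The polyhedra will be bounded, so the level sets of (9) are compact. The minimum is thus attained whenever the problem is feasible.

**Algorithm 6** *The balanced multicut method.*

*6.0 Initialization.*
Set $\delta=\epsilon/4$ and $t=1$. For each $s$, let $P_s=[-2,2]^{m+1}$ and $\lambda_s=\pi_s$.

*6.1 Finding a new iterate.*
Solve (9). Let $V_t$ be the optimal value, with $V_t=+\infty$ in case of infeasibility. If the problem is feasible, let $(x_t,\vartheta_t)$ be taken from an optimal solution.

*6.2 Stopping check.*
If $V_t>\sum_s\lambda_s$, declare $\mathcal C$ unattainable and stop.
Otherwise, if $t=K+1$, return $(\bar x,\bar\vartheta)=\frac1K\sum_{i=1}^K(x_i,\vartheta_i)$ and stop.

*6.3 Bundle update.*
Solve every scenario $s$ at $x_t$ with tolerance $\delta$. With the resulting cut $\ell$, let
$$e_{t,s}=\big[\ell(\chi_s(x_t))-\vartheta_{t,s}-\delta\big]_+.$$
If $e_{t,s}>0$, store the cut by intersecting $P_s$ with $\{(\chi,\eta)\mid\ell(\chi)\le\eta+\delta\}$.

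*6.4 Weight update.*
Let $a_{t,s}=e_{t,s}^2/\Lambda^2+1/M$ if $e_{t,s}>0$, and $a_{t,s}=0$ otherwise. Multiply $\lambda_s$ by $1+a_{t,s}/34$.
Increase $t$ by one and go to step *6.1*.

Two bounds on $\psi$ will be needed. First, an ellipsoid inside $[-2,2]^{m+1}$ has a matrix whose columns have norm at most $2$. By Hadamard's inequality, $\psi\ge0$ at all feasible solutions of (9).

Second, suppose that $(x^\star,\vartheta^\star)\in\mathcal C$ satisfies $Q(x^\star)\le\vartheta^\star$. The corresponding point $z_s^\star$ lies in $[-1,1]^{m+1}$, and has slack at least $\delta$ in every stored inequality. The normal vectors of these inequalities have norm at most $\sqrt2\Lambda$. Hence the ball of radius $\delta/(2\Lambda)$ around $z_s^\star$ lies in $P_s$. As $\|z_s^\star\|^2\le2$ and $M=(m+1)\ln(4\Lambda/\delta)$, the value of $\psi$ at this ball is at most $1$. So $V_t\le\sum_s\lambda_s$, and the declaration in step *6.2* is always correct.

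### A.3 Convergence

**Proposition 7** *Suppose that the first $T+1$ stopping checks are performed without a declaration of unattainability. Then the numbers $Z_s=\sum_{t=1}^Ta_{t,s}$ satisfy*
$$\sum_s\pi_s\exp(Z_s/36)\le2.\tag{10}$$

*Proof.* Let $\lambda_{t,s}$ be the weights in the $t$th master problem, and let $L_t=\sum_s\lambda_{t,s}$. Fix $t\le T$. Let $(z_s,B_s)$ and $(z'_s,B'_s)$ belong to the optimal solutions found in iterations $t$ and $t+1$.

The polyhedra only shrink, so both solutions are feasible in the $t$th master problem. The midpoint of $(x_t,\vartheta_t)$ and $(x_{t+1},\vartheta_{t+1})$, together with the matrices $B_s''$ of Lemma 5, is then feasible there as well.

If $e_{t,s}>0$, then $z_s$ violates the new inequality by $e_{t,s}$, whereas all of $E(z'_s,B'_s)$ satisfies it. In this case the second part of Lemma 5 applies, and $\|z_s-z'_s\|^2\ge e_{t,s}^2/(2\Lambda^2)$. Consequently
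$$\psi(z_s,B_s)+\psi(z'_s,B'_s)-2\psi\Big(\frac{z_s+z'_s}2,B_s''\Big)\ \ge\ \frac{\|z_s-z'_s\|^2}8+\frac{\ln(9/8)}{2M}\ \ge\ \frac{a_{t,s}}{17},$$
where we used $\ln(9/8)>2/17$. If $e_{t,s}=0$, the left-hand side is at least $0=a_{t,s}$ by the first part of the lemma.

Multiply by $\lambda_{t,s}$ and sum over $s$. The first terms add up to $V_t$. The second terms add up to at most $V_{t+1}$, because $\psi\ge0$ and the weights do not decrease. The midpoint solution has value at least $V_t$. Therefore
$$V_{t+1}-V_t\ \ge\ \frac1{17}\sum_s\lambda_{t,s}a_{t,s}\ =\ 2(L_{t+1}-L_t).\tag{11}$$

Now sum (11) over $t\le T$. Since $V_1\ge0$, $L_1=1$ and $V_{T+1}\le L_{T+1}$, we get $2(L_{T+1}-1)\le L_{T+1}$. That is,
$$\sum_s\pi_s\prod_{t=1}^T\Big(1+\frac{a_{t,s}}{34}\Big)=L_{T+1}\le2.$$
Finally $e_{t,s}\le1$ by (1), so $a_{t,s}\le2$. For $0\le a\le2$ we have $\ln(1+a/34)\ge a/(34+a)\ge a/36$, and (10) follows. □

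*Proof of Theorem 1.* Each stored cut contributes at least $1/M$ to $Z_s$, and (10) gives $Z_s\le36\ln(2/\pi_s)$. At most one cut per scenario is stored after the last check that was passed. This proves the storage bound.

Suppose that a point is returned, and apply Proposition 7 with $T=K$. We have
$$\sum_{t=1}^Ke_{t,s}\le g(Z_s),\qquad\text{where}\quad g(Z)=\min\Big\{MZ,\ \tfrac12\Lambda\sqrt M\,Z,\ \Lambda\sqrt{KZ}\Big\}.$$
The first bound holds because $e_{t,s}\le1$. The second follows from $e^2/\Lambda^2+1/M\ge2e/(\Lambda\sqrt M)$. The third is the Cauchy–Schwarz inequality.

By (2), $q_s(\chi_s(x_t))\le\vartheta_{t,s}+2\delta+e_{t,s}$. Convexity gives $(\bar x,\bar\vartheta)\in\mathcal C$ and
$$q_s(\chi_s(\bar x))-\bar\vartheta_s\le\epsilon/2+g(Z_s)/K.$$

Let $\xi$ be feasible in (4). By Jensen's inequality and (10),
$$\exp\Big(\sum_s\xi_sZ_s/36\Big)\le\sum_s\xi_s\exp(Z_s/36)\le2/\beta.$$
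The function $g$ is concave and increasing, so $\sum_s\xi_sg(Z_s)\le g(36\ln(2/\beta))$. By (7) this is at most $K\epsilon/2$, which proves (8). □

**Remark 8** *Suppose that step 6.1 finds a feasible solution within $\sigma$ of the optimum, and that step 6.2 compares its value with $\sum_s\lambda_s+\sigma$. Then (11) holds with a loss of $\sigma$, and $L_{T+1}\le2+(T+1)\sigma$. For $\sigma=1/(K+1)$, Theorem 1 remains true with $\ln(3/\beta)$ and $\ln(3/\pi_s)$ in place of $\ln(2/\beta)$ and $\ln(2/\pi_s)$.*

## B Hard problems

We use the string-guessing argument of Braun, Guzmán and Pokutta [4], and a hidden path as in pointer chasing [14]. The problems are drawn at random. It suffices to bound the success probability of a deterministic method: averaging then gives, for each randomized method, a fixed problem with the same bound.

All the recourse functions below are maxima of finitely many affine functions, which we call *pieces*. They are therefore optimal value functions of linear recourse problems, and the pieces correspond to dual solutions.

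### B.1 Guessing a word

Let $\omega\in\{-1,1\}^k$ be a uniformly random word. The *scan* of a vector $w\in\mathbb R^k$ inspects the letters $\omega_i$ in the order of decreasing $|w_i|$, with ties broken by index. It *halts* at the first $i$ with $\omega_iw_i\le0$. In that case
$$-\omega_iw_i=\max_l(-\omega_lw_l)\ge0.\tag{12}$$
A scan that does not halt inspects the whole word.

**Observation 9** *Suppose that each scanned vector depends on $\omega$ only through the letters already inspected. Then the probability that at most $k/4$ scans inspect the whole word is at most $e^{-k/8}$.*

Indeed, a letter inspected for the first time halts the scan with conditional probability at least $1/2$. The event in question requires at most $k/4$ successes in $k$ such trials, so the Azuma–Hoeffding inequality applies.

*Proof of Proposition 4.* Let $X=[-1,1]^n$, and let $\omega$ be a random word of length $n$. For each $i$, take two scenarios with tender $x_i$. The first has cost $(1-\omega_ix_i)/2$ and probability $1/(3n)$. The second has cost $(1+\omega_ix_i)/4$ and probability $2/(3n)$.

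The expected cost is identically $1/3$, so its cuts carry no information. With the constant benchmark $1/3$, the point $\omega/3$ is feasible.

If the scan of $x$ halts at $i$, then the largest cost is $(1-\omega_ix_i)/2\ge1/2$. Thus $\mathcal H(Q(x))\ge1/6$, and we return the cut given by this scenario. Each answer then depends only on inspected letters. A successful output must have a scan that does not halt. Counting this last scan, Observation 9 bounds the success probability by $e^{-n/8}<1/4$. □

### B.2 A hidden path

Let $\mathcal V$ be a set of $N$ elements, and fix $v_1\in\mathcal V$. Consider a network with $D+1$ layers, each a copy of $\mathcal V$, and with all arcs from each layer to the next. The first-stage decision includes a unit flow from the node $v_1$ of the first layer to the last layer. Let $x_j(v,v')\ge0$ be the flow from $v$ in layer $j$ to $v'$ in layer $j+1$.

The hidden nodes $v_2,\dots,v_{D+1}$ are independent and uniform in $\mathcal V$. The flow leaving the hidden path is
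$$\mathrm{out}(x)=\sum_{j=1}^D\ \sum_{v'\ne v_{j+1}}x_j(v_j,v').$$

**Observation 10** *If $\mathrm{out}(x)\le4/9$, then more than half of the flow arrives at $v_{D+1}$. For a flow chosen independently of $v_{D+1}$, the latter event has probability at most $1/N$.*

Indeed, by flow conservation at least $1-\mathrm{out}(x)$ arrives at $v_{D+1}$, and at most one node can receive more than half.

### B.3 Proof of Theorem 3(a)

Each scenario on the hidden path knows the next node, but discloses it only after a random word has been guessed.

*Parameters.* Let
$$k=\min\Big\{\Big\lfloor\frac m2\Big\rfloor,\ \Big\lfloor\Big(\frac\Lambda{132\epsilon}\Big)^2\Big\rfloor\Big\},\qquad\gamma=\min\Big\{\frac12,\ \frac\Lambda{11\sqrt k}\Big\},\qquad D=\Big\lfloor\frac\gamma{12\epsilon}\Big\rfloor.$$
For small $\epsilon$ we have $k,D\ge1$. Hence $kD\ge\min\{k/48,\ \Lambda\sqrt k/264\}/\epsilon$. For either value of $k$, this is at least an absolute constant times $\Gamma$. It thus suffices to consider methods that make $K\le kD/4$ iterations.

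Choose a prime $\nu$ between $240\max\{k,D\}$ and twice this number. Then $\nu\le240\max\{m,1/\epsilon\}$. Put $N=\nu^5$ and $d=\lceil64\ln N\rceil$. Taking $C_0$ large and then $c_0$ small, we can ensure
$$2d+k+1\le m,\qquad D\nu e^{-k/8}\le\frac18,\qquad\beta\le\frac1\nu.\tag{13}$$
Here we used $d=O(\ln(m/\epsilon))$, $D\nu\le480k/\epsilon^2$ and $k\ge(C_0/3)\ln(1/\epsilon)$.

Let $\mathcal V\subset\mathbb R^d$ consist of $N$ unit vectors whose pairwise inner products lie in $[-1/4,1/4]$. Such a set exists, because two random vectors with entries $\pm1/\sqrt d$ violate the condition with probability at most $2e^{-d/32}$. Assign to the elements $v\in\mathcal V$ distinct polynomials $f_v$ of degree at most $4$ over the field $\mathbb F_\nu$. Any two of them agree at no more than four points.

*The known data.* The scenarios are the triples $s=(j,a,b)$ with $1\le j\le D$ and $a,b\in\mathbb F_\nu$. Thus $S=D\nu^2$. For a flow as in Section B.2, define
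$$(r_s,y_s,y'_s)=\sum_{v:\,f_v(a)=b}\ \sum_{v'}x_j(v,v')\,(1,v,v')\ \in\ \mathbb R^{2d+1}.$$
The first-stage decision also contains, for each scenario, a vector $w_s\in\mathbb R^k$ subject to $\|w_s\|_\infty\le r_s$. This defines the polytope $X$. The tender is
$$\chi_s=\tfrac12\big(r_s,\ y_s,\ y'_s,\ w_s/\sqrt k\big).$$
It has norm at most $1$, and dimension at most $m$ by (13).

*The hidden data.* Call $(j,a,b)$ *live* if $b=f_{v_j}(a)$. Scenarios that are not live have $q_s=0$. For each pair $(j,a)$, draw an independent random word $\omega$ of length $k$. Omitting the index $s$ from the variables, the corresponding live scenario has
$$q_s=\gamma\Big[\,4(v_j^Ty-r)+\max\Big\{\max_{1\le i\le k}(r-\omega_iw_i),\ \ \tfrac12(r-v_{j+1}^Ty')\Big\}\Big]_+.\tag{14}$$
This function has the zero piece, $k$ *word pieces*, and one *path piece*.

On $X$ we have $0\le q_s\le2\gamma\le1$. As functions of the tender, the pieces have slope at most $2\gamma\sqrt{29+k}\le11\gamma\sqrt k\le\Lambda$. All the costs vanish if the flow follows the hidden path and $w=\omega$ in every live scenario.

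The cut is chosen as follows. If the cost is zero, the zero piece is returned. Otherwise, if the scan of $w$ halts at $i$, the $i$th word piece is returned. This piece is active by (12), since $\frac12(r-v_{j+1}^Ty')\le r$. In the remaining case, the first active piece in a fixed order is returned.

*A good output follows the path.* The path piece, divided by $\gamma$, is linear in the flow. An arc $(v,v')$ of layer $j$ appears in it when $f_v(a)=f_{v_j}(a)$, with the coefficient
$$4(v_j^Tv-1)+\tfrac12(1-v_{j+1}^Tv').$$
Arcs with $v=v_j$ appear for every $a$. Their coefficient is $0$ if $v'=v_{j+1}$, and at least $3/8$ otherwise. Any other arc appears for at most four values of $a$, with coefficient at least $-5$. So the average cost of the live scenarios is at least
$$\gamma\Big(\frac3{8D}\mathrm{out}(x)-\frac{20}\nu\Big).$$
The live scenarios have total probability $1/\nu\ge\beta$. By (4), their average cost is at most $\mathrm{CVaR}_\beta(Q(x))$. Hence $\mathrm{CVaR}_\beta(Q(x))\le\epsilon$ implies
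$$\mathrm{out}(x)\le\frac{8D}3\Big(\frac\epsilon\gamma+\frac{20}\nu\Big)\le\frac83\Big(\frac1{12}+\frac1{12}\Big)=\frac49.\tag{15}$$

*The path is disclosed slowly.* We run the method against a simulator that reads the hidden data in stages $j=1,\dots,D$. At the start of stage $j$, it has read $v_1,\dots,v_j$ and the words of the earlier layers.

During this stage, the simulator answers the scenarios of earlier layers truthfully, and those of later layers with the zero piece. For each live scenario of layer $j$ it performs the scan, reading only the letters inspected. If some word of layer $j$ has now been read completely, the simulator also reads $v_{j+1}$ and the remaining words of the layer, and the stage ends with this iteration. Otherwise all the scans have halted. In both cases it has read enough to answer layer $j$ truthfully.

By Observation 9 and (13), the probability that some stage ends within $k/4$ iterations is at most $D\nu e^{-k/8}\le1/8$. Outside this event, $v_{D+1}$ is still unread after $K\le kD/4$ iterations. By Observation 10, the simulated output satisfies (15) with probability at most $1/8+1/N$.

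It remains to compare the simulated run with the real one. They agree unless the simulator gives a wrong answer to a scenario of some later layer $l$. By (14), this requires $v_l^Ty>r/2$ at the point selected for that scenario.

For $v\in\mathcal V$, let $r(v)$ be the part of $r$ contributed by arcs leaving $v$. Then $v^Ty\le r(v)+r/4$. So at most three elements $v$ satisfy $v^Ty>r/2$. When the point is selected, $v_l$ is unread and hence uniform. The probability of any wrong answer is therefore at most
$$\frac{3KS}N\le\frac{3kD^2}{4\nu^3}\le240^{-3}.$$
The success probability in the real run is at most $1/8+1/N+240^{-3}<1/4$. □

### B.4 Proof of Theorem 3(b)

Here the tenders are one-dimensional. We use the fact that a single flow can be large at only a few nodes of each layer.

Let $D=\lfloor1/(18\epsilon)\rfloor$ and $\mathcal V=\mathbb F_2^d$, where $N=2^d$ satisfies $\epsilon^{-3}\le N<2\epsilon^{-3}$. Let $X$ be the set of the flows of Section B.2. The scenarios are the tuples $(j,v,a,b)$ with $1\le j\le D$, $v,a\in\mathbb F_2^d$ and $b\in\mathbb F_2$. Their tenders are
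$$\chi=\sum_{v':\,a^Tv'=b}x_j(v,v')\in[0,1].$$
The cost is $[\chi-\epsilon]_+$ if $v=v_j$ and $a^Tv_{j+1}\ne b$, and it is identically zero otherwise. The zero piece is returned whenever the cost is zero. All the costs vanish on the hidden path.

For $v'\ne v_{j+1}$, exactly a quarter of the pairs $(a,b)$ satisfy $a^Tv'=b\ne a^Tv_{j+1}$. Hence the scenarios with $v=v_j$ have average cost at least $\mathrm{out}(x)/(4D)-\epsilon$. Their total probability is $1/N\ge\beta$. So $\mathrm{CVaR}_\beta(Q(x))\le\epsilon$ implies $\mathrm{out}(x)\le8\epsilon D\le4/9$.

Consider a method that makes at most $D-1$ iterations. In iteration $t$, once the common point has been selected, a simulator reads $v_{t+1}$. It answers layers $1,\dots,t$ truthfully, and the later layers with the zero piece.

An answer in a layer $l>t$ can be wrong only if the flow through $v_l$ exceeds $\epsilon$. At most $1/\epsilon$ nodes of that layer carry so much flow, and the point was selected independently of $v_l$. A wrong answer thus occurs with probability at most $D^2/(\epsilon N)\le1/324$. The simulator never reads $v_{D+1}$. By Observation 10, the success probability is at most $1/324+1/N<1/4$. □
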